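# Oracle complexity of (regularized) decomposition for block-structured robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a Lipschitz convex function over a product of $m$ arbitrary compact sets of total dimension $n$. We ask how many oracle calls the block structure can save, for fixed dimensions and accuracy $\delta\to0$. For smooth objectives and blocks of dimension at least three, each additional block saves one variable: up to logarithms, the optimal number of calls is $\delta^{-(n-m)/2}$. We show that robustness removes this gain. With $m\ge2$ blocks of dimension at least two, the worst case of three smooth scenarios forces every method to make $\Omega(\delta^{-(n-2)/2})$ calls, even without a duality gap. Hence the plain cutting-plane method of van Ackooij, Lebbe and Malick, with master problems solved to accuracy $\delta$, is optimal within a factor $O(\delta^{-1/2})$. Their regularized method guarantees only a stationary point. We prove that, for every block structure and a fixed prox-parameter, this weaker task has exactly half the complexity exponent of global minimization.

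**Keywords** Block-structured problems · robust optimization · cutting-plane methods · bundle methods · oracle complexity

**Mathematics Subject Classification** 90C26 · 90C47 · 90C60

## 1 Introduction

### 1.1 Block-structured problems and their oracle

Van Ackooij, Lebbe and Malick [15] study the problem

$$
F^*=\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x_i)+\Psi(x),\qquad \Psi(x)=\sup_{d\in\mathcal D}\psi(x,d), \tag{1}
$$

where $X=X_1\times\dots\times X_m$, $X_i\subset\mathbb R^{n_i}$ and $n=\sum_i n_i$. The sets $X_i$ and the costs $f_i$ are known. An oracle returns the value and one subgradient of $\Psi$ at any requested point. Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and we use the following normalization.

**(A)** Each $X_i$ is a nonempty compact subset of the unit ball. The functions $f_i$ and $\Psi$ are finite and convex. All subgradients of $F$ at points of $X$ have norm at most $1$.

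In particular, $F$ is 1-Lipschitz on $X$. We call an instance *smooth* if $F$ also has a 1-Lipschitz gradient on $\mathbb R^n$. A point $\hat x\in X$ is *$\delta$-optimal* if $F(\hat x)\le F^*+\delta$. It is *$(t,\delta)$-stationary* if

$$
F(\hat x)\le F(x)+\frac{|x-\hat x|^2}{2t}+\delta\qquad\text{for all }x\in X. \tag{2}
$$

Fix the block dimensions. Let $N(\delta)$ and $N_{\rm st}(t,\delta)$ be the least numbers of calls with which a deterministic method finds such points on all instances satisfying (A). Computations other than oracle calls are free. Our explicit lower bounds also hold for randomized methods that succeed with probability at least $1/2$. Unless stated otherwise, the constants $c,C>0$ may depend on $n$.

The two algorithms of [15] are shown there to terminate, without a rate. The product form of $X$ makes each of their iterations decomposable. Our question is whether it can also make the iterations fewer.

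### 1.2 Packing bounds, Helly numbers, and product sets

Packing the iterates of a cutting-plane method gives a bound of order $\delta^{-n}$; see [13] and [11, Proposition 1]. For particular algorithms, lower bounds with exponent $n/2-1$ come from examples on spheres; see Nemirovski's example in [10, Chapter XV] and Zhang and Sun [16]. The exponent $(n-1)/2$ is classical in the approximation of convex bodies [5, 7]. These results do not distinguish products from other sets.

Bounds valid for all methods are known for mixed-integer sets, where the dependence on $1/\delta$ is logarithmic [2]. For general sets they are related to centerpoints and Helly numbers [3]. Helly numbers of specific products, such as exponential lattices, are studied in [1] through polytopes containing no other point of the set. In our setting, the immediate example is a product of spheres, which gives the exponent $(n-m)/2$. With $m$ planar blocks this is only $n/4$. To our knowledge, it has not been determined whether such a loss of one dimension per block is unavoidable.

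### 1.3 Contributions and outline

The table gives the exponents of $1/\delta$ that we prove, omitting logarithms. The two methods of [15] are assumed to solve their master problems to accuracy $\delta$.

| Task | Blocks | Lower bound, any method | Upper bound |
|---|---|---|---|
| Optimality, smooth | $n_i\ge3$ | $(n-m)/2$ | $(n-m)/2$, plain method |
| Optimality, general | $m\ge2$, $n_i\ge2$ | $(n-2)/2$ | $(n-1)/2$, plain method |
| Stationarity, fixed $t$ | $m\ge2$, $n_i\ge2$ | $(n-2)/4$ | $(n+3)/4$, regularized method; $(n-1)/4$, with restarts |

There are three contributions.

- An example with three scenarios loses only two dimensions, however many blocks there are. A variant gives a lower bound that is uniform in $m$.
- For smooth objectives and $n_i\ge3$, no such example exists: the product of spheres is extremal up to logarithms.
- Stationarity has exactly half the exponent of optimality. This quantifies what proximal regularization gains. We also correct the optimality claim of [15, Proposition 2].

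The upper bound $(n-1)/2$ adapts the classical argument of [5, 7] and serves as a benchmark. Section 2 constructs the examples, Section 3 analyzes the algorithms, and Appendix A proves a geometric lemma for the smooth case.

## 2 Examples of hard block-structured problems

### 2.1 Hiding a solution

We use the standard device of a local perturbation that the method must find [14]. All examples have $f_i=0$. Put $\sigma=1/(3\sqrt m)$.

**Lemma 1 (Hidden solution)** *Let $r>0$ and $\beta=\sigma r^2/4$. Let $X$ be a product of finite subsets of unit balls, whose distinct points are more than $2r$ apart. Let $W\subset X$ be a nonempty set on which $|x|^2$ has a constant value $R_0$, and put $\psi_0(x)=\sigma(|x|^2-R_0)$. Let $\psi_d$, $d\ge1$, be finitely many affine functions (possibly none) with gradients of norm at most $1$. Assume that*

$$
\psi_d\le-\beta\ \text{ on }W\ \text{ for }d\ge1,\qquad \max_{d\ge0}\psi_d\ge0\ \text{ on }X.
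$$

*For $w\in W$, let $\Psi^w$ be the maximum of these affine functions and of*

$$
\psi_0^w(x)=\psi_0(x)-\beta\big(1-|x-w|^2/r^2\big)_+^2 .
$$

*Then $\Psi^w$ satisfies (A), and $\psi_0^w$ is convex with a 1-Lipschitz gradient. For $\delta<\beta$, finding a $\delta$-optimal point on all these instances takes at least $|W|/2-1$ calls. This holds even if a call reveals every scenario in an arbitrarily small neighborhood of the queried point.*

*Proof* The subtracted term is continuously differentiable. With $z=x-w$ and $|z|<r$, its Hessian is

$$
\sigma\big(2zz^\top/r^2-(1-|z|^2/r^2)I\big),
$$

whose eigenvalues lie in $[-\sigma,2\sigma]$. So $\psi_0^w$ is convex with a $3\sigma$-Lipschitz gradient. At $x\in X$ this gradient is $2\sigma x$, which gives (A). Moreover $\Psi^w(w)=-\beta$ and $\Psi^w\ge0$ on $X\setminus\{w\}$. Thus $w$ is the only $\delta$-optimal point.

Fix the random choices of a method making at most $N$ calls, and answer it using the unperturbed scenarios. The closed balls of radius $r$ around the points of $W$ are disjoint, so the queries meet at most $N$ of them. For all other $w$, the run on $\Psi^w$ is the same, and its output equals at most one of these $w$. Averaging over the random choices and over $w$ gives $(N+1)/|W|\ge1/2$. □

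### 2.2 Main example: three scenarios

We need a product set in which almost all degrees of freedom survive on a sphere, while all other points are penalized. The idea is to write the squared norm of each block in the low-order digit of its first coordinate. A single balance equation then fixes the norm of the whole vector. Adding digits without carries and pigeonholing on spheres are borrowed from Behrend [4].

**Proposition 1 (Three scenarios)** *Let $m\ge2$ and $n_i\ge2$ for all $i$. Suppose that $M=\lfloor(400\,n\sqrt m\,\delta)^{-1/2}\rfloor\ge1$. Any method that finds a $\delta$-optimal point under (A) needs at least*

$$
\frac{M^{n-2}}{2m^2}-1
$$

*calls. In particular, $N(\delta)\ge c\,\delta^{-(n-2)/2}-1$. The hard instances have two affine scenarios, one smooth convex scenario, and no duality gap.*

*Proof* Write $x_i=(a_i,y_i,z_i)\in\mathbb R\times\mathbb R\times\mathbb R^{n_i-2}$. The set $X_i$ has one point for each choice of $p_i,q_i\in\{0,\dots,M-1\}$ and $l_i\in\{0,\dots,M-1\}^{n_i-2}$, defined by

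$$
a_i=\frac1{2M}\Big(p_i+\frac{q_i}{mM}\Big),\qquad z_i=\frac{l_i}{2M\sqrt n},\qquad |x_i|^2=\frac12+\frac{q_i}{2M},\qquad y_i>0 . \tag{3}
$$

Since $a_i^2<1/4$ and $|z_i|^2<1/4$, such a $y_i$ exists. The point lies in the unit ball.

Two points of $X_i$ with different $q_i$ have norms differing by at least $1/(4M)$. Two points with the same $q_i$ differ by at least $1/(2M\sqrt n)$ in $a_i$ or $z_i$. As $n\ge4$, distinct points of $X$ are more than $2r$ apart for $r=1/(5M\sqrt n)$. Also $|X|=M^n$.

Set $P=\sum_i p_i$, $Q=\sum_i q_i$ and $h=1/(2mM^2)$. Then

$$
u(x):=\sum_{i=1}^m a_i=h\,(mMP+Q),\qquad |x|^2=\frac m2+\frac Q{2M},\qquad 0\le P,Q<mM .
$$

On $X$, the linear function $u$ therefore takes at most $m^2M^2$ values, all in $h\mathbb Z$. Its value determines $Q$, and hence $|x|^2$. Let $u_0$ be a most frequent value and put $W=\{x\in X:u(x)=u_0\}$. Then $|W|\ge M^{n-2}/m^2$, and $|x|^2$ is constant on $W$.

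With $\beta=\sigma r^2/4=1/(300\,n\sqrt m\,M^2)>\delta$, define

$$
\psi_1=\sigma(u-u_0)-\beta,\qquad \psi_2=\sigma(u_0-u)-\beta . \tag{4}
$$

Both equal $-\beta$ on $W$, where $\psi_0=0$. On $X\setminus W$ their maximum is at least $\sigma h-\beta\ge0$. Their gradients have norm $1/3$, so Lemma 1 gives the bound. Finally, $(\psi_1+\psi_2)/2$ is identically $-\beta=F^*$. The Lagrangian dual of these two cuts thus attains the optimal value. □

The scenarios (4) penalize excess and shortage in one balance equation. They reveal the optimal value at once, so the whole difficulty lies in primal recovery.

### 2.3 Other examples

*Products of spheres.* Without affine scenarios, we obtain the elementary bound mentioned in Section 1.2.

**Lemma 2 (Smooth example)** *If all $n_i\ge2$, finding a $\delta$-optimal point on smooth instances takes at least $c\,\delta^{-(n-m)/2}-1$ calls.*

*Proof* Choose $r$ with $\sigma r^2/4=2\delta$. Let $X_i$ be a maximal $3r$-separated subset of the unit sphere, so that $|X_i|\ge c\,r^{-(n_i-1)}$. Apply Lemma 1 with $W=X$. □

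*Many blocks at a fixed relative accuracy.* The constants in Proposition 1 deteriorate with $m$. Taking independent copies of the example avoids this, at the price of more scenarios. Since $F$ varies by at most $2\sqrt m$ on $X$, the natural scaling is $\delta=\varepsilon\sqrt m$.

**Proposition 2 (A bound uniform in $m$)** *Let all blocks have dimension $b\ge2$. Let $0<\varepsilon\le1/8$, $s=\lceil\ln(1/\varepsilon)\rceil$, and let $m$ be a multiple of $s$. With an absolute constant $c>0$,*

$$
N(\varepsilon\sqrt m)\ \ge\ \Big(\frac{c}{b\,s^3\varepsilon}\Big)^{n/2}-1 .
$$

*Proof* Put $M=\lfloor(400\,bs^3\varepsilon)^{-1/2}\rfloor$. If $M=0$, the claim is trivial for small $c$. Otherwise, perform the construction (3)–(4) with $s$ blocks and this $M$. It gives $|W|\ge M^{sb-2}/s^2$ and $\beta=1/(300\,bs^{3/2}M^2)$, with $\sigma=1/(3\sqrt s)$.

Let $\mathcal A$ consist of $\psi_1$, $\psi_2$ and the functions $\ell_v(x)=2\sigma\langle v,x-v\rangle$ for $v\in W$. Their maximum is nonnegative on the feasible set. For $v,w\in W$ we have $\ell_v(w)=-\sigma|v-w|^2$. So every member of $\mathcal A$ other than $\ell_w$ is at most $-\beta$ at $w$, while $\ell_w(w)=0$.

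Take $G=m/s$ copies, with variables $x^{(1)},\dots,x^{(G)}$. A scenario is a function

$$
L(x)=G^{-1/2}\sum_{j=1}^G \ell^{(j)}(x^{(j)}),\qquad \ell^{(j)}\in\mathcal A .
$$

Say that $L$ *detects* $\mathbf w\in W^G$ if $\ell^{(j)}=\ell_{w^{(j)}}$ for at least $(1-1/s)G$ indices $j$. Let $\Psi^{\mathbf w}$ be the maximum of the scenarios that do not detect $\mathbf w$. It satisfies (A), and

$$
\Psi^{\mathbf w}(\mathbf w)\le-\beta\sqrt G/s<-\varepsilon\sqrt m .
$$

For each $x$, fix a scenario $L_x$ that is largest at $x$ among all scenarios. The oracle returns $L_x$ whenever it does not detect $\mathbf w$. Since $L_x(x)\ge0$ for feasible $x$, an output $x$ is correct only if $L_x$ detects $\mathbf w$.

Run a method for at most $N$ calls with the answers $L_x$. It can succeed on $\Psi^{\mathbf w}$ only if one of the at most $N+1$ scenarios attached to its queries and output detects $\mathbf w$. Each scenario detects a uniformly random $\mathbf w$ with probability at most $2^G|W|^{-(1-1/s)G}$. Hence

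$$
N+1\ \ge\ \tfrac12\,(2s^2)^{-G}M^{n(1-2/s)}\ \ge\ \big(M/(6e)\big)^n ,
$$

where we used $(2s^2)^{1/s}\le3$ and $M^{2/s}\le\varepsilon^{-1/s}\le e$. □

## 3 Complexity of (regularized) cutting-plane methods

Both methods of [15] call the oracle at points $x^1,x^2,\ldots\in X$. They use the model $\check F_k=\sum_i f_i+\check\Psi_k\le F$, where $\check\Psi_k$ is the maximum of the first $k$ cuts. Let $\Delta_k$ be the suboptimality of $x^{k+1}$ in the master problem. By weak duality, it is at most the gap estimate $\Delta_k^A$ of [15].

### 3.1 Separated sequences

Call a sequence of points $x^j\in X$, with subgradients $g^j\in\partial F(x^j)$, *$\eta$-separated* if

$$
F(x^k)-F(x^j)-\langle g^j,x^k-x^j\rangle>\eta\qquad\text{for all }j<k . \tag{5}
$$

Adding the subgradient inequality at $x^k$ gives

$$
\langle g^k-g^j,x^k-x^j\rangle>\eta . \tag{6}
$$

The model error $e_k=F(x^{k+1})-\check F_k(x^{k+1})$ links this notion to the algorithms. Since $\check F_k$ dominates a linearization of $F$ at each earlier iterate, the iterates with $e_k>\eta$ form an $\eta$-separated sequence. For the same reason,

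$$
e_k\le2|x^{k+1}-x^j|\le4\sqrt m\qquad\text{for }j\le k. \tag{7}
$$

**Lemma 3 (Packing near a level set)** *Suppose that an $\eta$-separated sequence lies in a ball of radius $R$, and that its values lie in an interval of length $A\eta$, with $A\ge1$. Then it has at most $CA\big(1+(R/\eta)^{(n-1)/2}\big)$ terms.*

*Proof* Splitting the sequence into at most $9A$ parts, we may assume that its values differ by at most $\eta/8$. Then

$$
\langle g^j,x^j-x^k\rangle\ge\tfrac78\eta\quad(j<k),\qquad \langle g^j,x^k-x^j\rangle\le\tfrac18\eta\quad(\text{all }j,k).
$$

Discard the last term. All remaining subgradients have norm at least $7\eta/(16R)$.

Consider the terms with $\gamma<|g^j|\le2\gamma$, where $\gamma\le1/2$ is a power of two. Let $K$ be their convex hull, $\nu^j=g^j/|g^j|$ and $\epsilon=\eta/(4\gamma)$. If there are such terms, then $\epsilon\le8R/7$. The inequalities above give

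$$
\langle\nu^j-\nu^k,x^j-x^k\rangle\ge\epsilon\quad(j\ne k),\qquad \langle\nu^j,x-x^j\rangle\le\epsilon/2\quad(x\in K).
$$

Hence the points $x^j+R\nu^j$ are at least $2\sqrt{R\epsilon}$ apart, and their distances to $K$ lie in $[R-\epsilon/2,R]$.

The balls of radius $\rho=\sqrt{R\epsilon}/4$ around these points are disjoint. They lie in the shell where the distance to $K$ is between $R-\epsilon/2-\rho>0$ and $R+\rho<2R$. Each level set of this distance bounds a convex body contained in a ball of radius $3R$, so it has area at most $CR^{n-1}$. The shell therefore has volume at most $CR^{n-1}\rho$. It contains at most $C(R/\rho)^{n-1}\le C(R\gamma/\eta)^{(n-1)/2}$ of the balls. Summing over $\gamma$ proves the lemma. □

For smooth objectives we can save one dimension in every block. The tool is the following lemma, proved in Appendix A. It is a quantitative relative of the fact that a set of positive reach in $\mathbb R^b$ has a unit normal bundle of dimension $b-1$; see [9].

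**Lemma 4 (Coloring one block)** *Let $b\ge3$ and $\eta,\theta\in(0,1]$. Let $\Lambda$ be a set of pairs $(x,g)$ of vectors in the unit ball of $\mathbb R^b$ such that*

$$
\langle g,\tilde x-x\rangle\ge-3\eta-\tfrac12|\tilde x-x|^2\qquad\text{for all }(x,g),(\tilde x,\tilde g)\in\Lambda . \tag{8}
$$

*Then $\Lambda$ can be colored so that any two pairs of the same color satisfy $\langle\tilde g-g,\tilde x-x\rangle\le\theta\eta$. The number of colors is at most $C\eta^{-(b-1)/2}$, times $\ln(e/\eta)$ if $b=3$. Here $C$ depends only on $b$ and $\theta$.*

### 3.2 Cutting-plane method

The plain method [15, Section 3.2] takes for $x^{k+1}$ an approximate minimizer of $\check F_k$ over $X$, and stops when $e_k\le\delta$. Its output is then $(\delta+\Delta_k)$-optimal.

**Proposition 3 (Complexity of the plain method)** *Assume (A) and $0<\delta\le1$.*

1. *If $\Delta_k\le\delta$ for all $k$, the method stops after at most $C\delta^{-(n-1)/2}$ iterations.*
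2. *If moreover the instance is smooth and all $n_i\ge3$, it stops after at most $C\delta^{-(n-m)/2}\ln^{m_3}(e/\delta)$ iterations, where $m_3$ is the number of blocks of dimension three.*
3. *Whatever the $\Delta_k$, it stops after at most $1+(1+2/\sqrt\varepsilon)^n$ iterations, where $\varepsilon=\delta/\sqrt m$. This bound holds for every $\delta>0$.*

*Proof* Group the nonterminal iterates according to $\eta<e_k\le2\eta$, with $\eta\in\{\delta,2\delta,4\delta,\dots\}$. By (7), only groups with $\eta<4\sqrt m$ occur. Each group is $\eta$-separated. If $\Delta_k\le\delta$, then $\check F_k(x^{k+1})\le F^*+\delta$, so the values in the group lie in $[F^*,F^*+3\eta]$. Lemma 3 and a geometric sum prove the first claim.

For the second claim, the groups with $\eta>1$ contribute $O(1)$ iterates by Lemma 3. Fix a group with $\eta\le1$. Take one of its points $x$ and replace the $i$th block by any $\tilde x_i\in X_i$. The resulting point is feasible, so smoothness gives

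$$
F^*\le F^*+3\eta+\langle\nabla_iF(x),\tilde x_i-x_i\rangle+\tfrac12|\tilde x_i-x_i|^2 .
$$

The pairs $(x_i,\nabla_iF(x))$ from this group thus satisfy (8). Color them by Lemma 4 with $\theta=1/m$, separately for each block. Two iterates with the same colors in all blocks would contradict (6). The group therefore has at most $C\eta^{-(n-m)/2}\ln^{m_3}(e/\eta)$ elements, and we sum over $\eta$.

For the last claim we use Minty's change of variables [12]. By (6), the points $x^k+\sqrt m\,g^k$ of the nonterminal iterations are more than $2\sqrt{m\varepsilon}$ apart. They lie in a ball of radius $2\sqrt m$, and a comparison of volumes concludes. □

By Proposition 1, no method improves on the first bound by more than a factor $O(\delta^{-1/2})$ when $m\ge2$ and all $n_i\ge2$. By Lemma 2, the second bound is optimal up to a constant when all $n_i\ge4$. By Proposition 2, the third is optimal up to a factor $O(b\ln^3(1/\varepsilon))^{n/2}$, for the block structures covered there.

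The comparison also isolates the cost of robustness. If the three scenarios of Proposition 1 are averaged, the instance becomes smooth, and the second bound applies when $n_i\ge3$. Taking their maximum raises the exponent by at least $(m-2)/2$.

### 3.3 Regularized cutting-plane method

We consider the method of [15, Section 3.3] with a constant prox-parameter $t$, as in the experiments reported there. It keeps a center $\hat x^k$, initially $x^1$, and takes for $x^{k+1}$ an approximate minimizer over $X$ of

$$
\check F_k(x)+|x-\hat x^k|^2/(2t).
$$

Put $\delta^k=F(\hat x^k)-\check F_k(x^{k+1})$. The method stops if $\delta^k\le\delta$. It moves the center to $x^{k+1}$ if $F(x^{k+1})\le F(\hat x^k)-\mu\delta^k$, where $\mu\in(0,1)$ is fixed. The other iterations are called null steps.

Proposition 2 of [15] states that the final iterate is $(\Delta_k^A+\delta)$-optimal. This fails in general. Take $X_i=\{0,1\}$, $f_i=0$ and $\Psi(x)=-a\sum_i x_i$, with $0<a<\min\{1/(2t),1/\sqrt m\}$, and start at $0$. The first master problem has the unique solution $0$ and no duality gap. The method stops there with error $am$, however small $\delta$ is. What the method does guarantee is stationarity.

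**Proposition 4 (Complexity of the regularized method)** *Assume (A), $0<\delta\le\min\{1,t\}$, and $\Delta_k\le\delta$ for all $k$. The regularized method stops after at most*

$$
C\,\delta^{-1}(t/\delta)^{(n-1)/4}
$$

*iterations, where $C$ also depends on $\mu$. The center of its last master problem is $(t,2\delta)$-stationary.*

*Proof* At termination, for every $x\in X$,

$$
F(\hat x^k)\le\delta+\check F_k(x^{k+1})\le\delta+\Delta_k+F(x)+|x-\hat x^k|^2/(2t),
$$

which proves stationarity. Before termination, each move of the center decreases $F$ by more than $\mu\delta$. There are thus at most $1+2\sqrt m/(\mu\delta)$ centers.

Fix a center $\hat x$. At a nonterminal null step we have $e_k>(1-\mu)\delta^k>(1-\mu)\delta$. Comparing $x^{k+1}$ with $\hat x$ in the master problem gives

$$
|x^{k+1}-\hat x|^2\le2t(\delta^k+\Delta_k)\le\frac{4t\,e_k}{1-\mu}. \tag{9}
$$

Together with (7), this implies $e_k\le16t/(1-\mu)$.

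Group these null steps according to $\eta<e_k\le2\eta$, where $\eta/((1-\mu)\delta)\in\{1,2,4,\dots\}$. Each group is $\eta$-separated. By (9), it lies within distance $C\sqrt{t\eta}$ of $\hat x$. Since $F(x^{k+1})-F(\hat x)=e_k-\delta^k$, its values are within $C\eta$ of $F(\hat x)$. As $\eta\le Ct$, Lemma 3 bounds its size by $C(t/\eta)^{(n-1)/4}$. Summing over $\eta$ and over the centers proves the claim. □

For convex $X$, the bundle method has rates that do not depend on the dimension; see, for instance, [6]. The next section shows that for arbitrary compact blocks the term $n/4$ in the exponent cannot be avoided.

### 3.4 The best possible cost of stationarity

We now compare the two tasks for an arbitrary block structure. The upper bound uses restarts with a penalty proportional to the distance, as in Ekeland's variational principle [8].

**Proposition 5 (Stationarity halves the exponent)** *Let $0<\delta\le t\le1/\delta$, $\lambda=\sqrt{\delta/t}$ and $J=\lceil\log_2(4\sqrt m/\delta)\rceil$. For all block dimensions,*

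$$
N\big((2m+1)\lambda\big)\ \le\ N_{\rm st}(t,\delta)\ \le\ J\,N\big(\lambda/(4J)\big).
$$

*Proof* For the first inequality, put $\rho=\sqrt{t\delta}\le1$. Given an instance $(X,F)$, the instance $(\rho X,\rho F(\cdot/\rho))$ also satisfies (A). Its feasible set has squared diameter at most $4mt\delta$. By (2), its $(t,\delta)$-stationary points are $(2m+1)\delta$-optimal. Scaling back divides this error by $\rho$, which gives $(2m+1)\lambda$.

For the second inequality, put $\lambda_j=j\lambda/J$ and $\eta_j=2^{1-j}\sqrt m$. We construct $y^0,\dots,y^J\in X$ such that

$$
F(y^j)\le F(x)+\lambda_j|x-y^j|+\eta_j\qquad\text{for all }x\in X. \tag{10}
$$

Any $y^0\in X$ works. Given $y^j$, set $H=F+\lambda_{j+1}|\cdot-y^j|$ and $\rho_j=J\eta_j/\lambda$. If $x\in X$ and $|x-y^j|>\rho_j$, then (10) gives $H(x)>H(y^j)$. So $H$ has the same minimum on $X$ as on

$$
\prod_{i=1}^m\{x_i\in X_i:|x_i-y^j_i|\le\rho_j\}.
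$$

In the variable $(x-y^j)/\rho_j$, the function $H/(2\rho_j)$ on this product is an instance satisfying (A), with the same block dimensions. Its oracle costs one call to the original oracle. With $N(\lambda/(4J))$ calls we therefore find $y^{j+1}\in X$ such that

$$
H(y^{j+1})\le\min_XH+2\rho_j\frac{\lambda}{4J}=\min_XH+\eta_{j+1}.
$$

The triangle inequality gives (10) at $j+1$.

Finally, $\eta_J\le\delta/2$, and $\lambda s\le s^2/(2t)+\delta/2$ for all $s\ge0$. Hence $y^J$ is $(t,\delta)$-stationary. □

The first reduction applies to randomized methods as well. Combining Propositions 1, 3 and 5 gives the last row of the table.

**Corollary 1** *Let $m\ge2$ and $n_i\ge2$ for all $i$. With $t$, $\delta$ and $J$ as in Proposition 5,*

$$
c\,(t/\delta)^{(n-2)/4}-1\ \le\ N_{\rm st}(t,\delta)\ \le\ C\,J^{(n+1)/2}(t/\delta)^{(n-1)/4}.
$$

For a single block, Lemma 2 raises the lower exponent to $(n-1)/4$. The restarted method is then optimal up to logarithms.

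## 4 Conclusions

We have bounded how far the two algorithms of [15] can be improved in terms of oracle calls, when their master problems are solved accurately. For smooth objectives and blocks of dimension at least three, the plain method already extracts, up to logarithms, all that the product structure offers. For robust objectives and blocks of dimension at least two, the product structure lowers the exponent by at most $1/2$ relative to an unstructured set. Regularization with a fixed prox-parameter brings the exponent down to $n/4+O(1)$. It does so by replacing optimality with stationarity, and no method does better on that task beyond the additive constant.

Some cases remain open. For $m\ge2$, we have not determined the exact exponent between $(n-2)/2$ and $(n-1)/2$. We do not know whether two smooth scenarios suffice in Proposition 1. Our lower bounds exclude scalar blocks, and the smooth upper bound also excludes planar ones. All the bounds are worst-case statements over (A), and they do not predict the behavior on unit-commitment data.

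## A Proof of the coloring lemma

For two pairs $(x,g)$, $(\tilde x,\tilde g)$ and any quantity $a$ attached to them, write $[a]=\tilde a-a$ and $\bar a=(a+\tilde a)/2$.

*Small gradients.* Consider the pairs with $\|g\|_\infty\le2\eta^{1/3}$. The vector $x+\eta^{-1/3}g$ lies in a ball of radius $1+2\sqrt b$. Partition this ball into $C\eta^{-b/3}$ cells of diameter at most $\sqrt\theta\,\eta^{1/3}$, and use the cell as the color. Two pairs of the same color satisfy

$$
\langle[g],[x]\rangle\le\tfrac14\eta^{1/3}\big|[x+\eta^{-1/3}g]\big|^2\le\theta\eta .
$$

Since $b/3\le(b-1)/2$, this number of colors is admissible.

*Definition of the other colors.* Each remaining pair satisfies $\gamma<\|g\|_\infty\le2\gamma$ for a power of two $\gamma\in[\eta^{1/3},1/2]$. The color records $\gamma$, together with the position and sign of a largest coordinate of $g$. After permuting and reflecting coordinates, we may write

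$$
g=\lambda(\nu,1),\qquad x=(y,z)\in\mathbb R^{b-1}\times\mathbb R,\qquad \gamma<\lambda\le2\gamma,\qquad |\nu|\le\sqrt b .
$$

Define

$$
w=y+\nu\in\mathbb R^{b-1},\qquad v=z-\tfrac12|\nu|^2+\lambda/\gamma\in\mathbb R .
$$

Both are bounded in terms of $b$. Put

$$
\tau=\frac{\theta}{4b+4},\qquad \kappa=\frac{\tau}{1+\sqrt b},\qquad \rho=\kappa\sqrt{\eta/\gamma}.
$$

Since $\eta\le\gamma^3$, we have $\rho\le\kappa\gamma$. The color also records a cell of diameter at most $\rho$ containing $w$, and an interval of length $\kappa\gamma$ containing $v$. For each $\gamma$, this uses at most $C\gamma^{(b-3)/2}\eta^{-(b-1)/2}$ colors. Summing over $\gamma$ gives the stated number.

*Verification.* Take two pairs of the same color, and set

$$
d=|[y]|,\qquad q=\langle[\nu],[y]\rangle,\qquad h=[z]+\langle\bar\nu,[y]\rangle .
$$

Expanding the product gives

$$
\langle[g],[x]\rangle=\bar\lambda q+[\lambda]h . \tag{11}
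$$

From $q=\langle[w],[y]\rangle-d^2$ and $|[w]|\le\rho$, we get

$$
-\tfrac32d^2-\tfrac12\rho^2\le q\le\tfrac12(\rho^2-d^2),\qquad\text{so}\qquad \bar\lambda q\le\kappa^2\eta-\tfrac12\gamma d^2 . \tag{12}
$$

Next, $[v]=h-\langle\bar\nu,[w]\rangle+[\lambda]/\gamma$. Thus $[\lambda]=\gamma(\xi-h)$, where $\xi=[v]+\langle\bar\nu,[w]\rangle$ satisfies $|\xi|\le\tau\gamma$. If $|h|\ge\tau\gamma$, then $[\lambda]h\le0$, and (11)–(12) give the result.

Suppose now that $|h|<\tau\gamma$. Then $[\lambda]h\le\tau\gamma^2|h|$ and $h^2\le\gamma|h|/2$. Apply (8) in both directions, with $E=3\eta+|[x]|^2/2$:

$$
\lambda(h-q/2)\ge-E,\qquad \tilde\lambda(h+q/2)\le E .
$$

It follows that $\gamma|h|\le E-\gamma q/2$. Using (12), $\gamma\le1/2$ and $|[x]|^2\le(2b+1)d^2+2h^2$, we obtain

$$
\gamma|h|\le\tfrac{13}4\eta+(b+1)d^2+h^2 .
$$

Absorbing $h^2$ on the left gives $\gamma|h|\le7\eta+(2b+2)d^2$. Finally, by (11) and (12),

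$$
\langle[g],[x]\rangle\le\kappa^2\eta-\tfrac12\gamma d^2+\tau\gamma\big(7\eta+(2b+2)d^2\big)\le\big(\kappa^2+\tfrac72\tau\big)\eta\le\theta\eta .\qquad\square
$$
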